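# Rotation and Correspondence Search up to the Optimal Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Tsakiris and Vidal showed that two noiseless 3D point sets in general position, of sizes $m\ge n$, can be aligned in $O(m\log m)$ time and $O(m)$ space if they share two points. We remove the noiseless assumption and determine how much noise Gaussian point sets with $k$ inliers can tolerate. First, two inliers suffice, in the same time and space, up to noise of order $(mn)^{-2/3}$, and this order is optimal. Next, for every fixed $k$, the critical noise has order $(mn)^{-k/(3k-3)}$, and it is reached in truly subquadratic time. Finally, for growing $k$ with $k/n$ polynomially small, we find the sharp threshold for rotation recovery, including its constant, and reach it in $\tilde O(m+\min\{mn/k,(mn/k^2)^{4/3}\})$ time. Beyond these thresholds, every estimator is asymptotically a random guess.

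## 1. Introduction

> *…two grains of wheat hid in two bushels of chaff: you shall seek all day ere you find them.*
> — Shakespeare, *The Merchant of Venice*

Two point clouds that must be aligned may have very few points in common, and those points are measured with error. We study this situation in the following random model.

**Problem 1** (*simultaneous rotation and correspondence search*). Let $m\ge n\ge k$, and let $\mathcal C^*\subset[m]\times[n]$ be a uniformly random matching of size $k$. The points of $\mathcal P=\{p_1,\dots,p_n\}$ are independent $\mathcal N(0,I_3)$ vectors. The points of $\mathcal Q=\{q_1,\dots,q_m\}$ are
$$q_i=R^*p_j+\xi_i\ \text{ if }(i,j)\in\mathcal C^*,\qquad q_i=p_i'+\xi_i\ \text{ if $i$ is unmatched},$$
with independent $p_i'\sim\mathcal N(0,I_3)$ and $\xi_i\sim\mathcal N(0,\sigma^2I_3)$. Pairs in $\mathcal C^*$ are *inliers*, and all other pairs are *outliers*. Given $\mathcal P$ and $\mathcal Q$, estimate $R^*\in\mathrm{SO}(3)$ and $\mathcal C^*$.

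This is the synthetic model of Peng, Tsakiris and Vidal [1], with noise also added to the unmatched points of $\mathcal Q$. Their main theorem solves it in $O(m\log m)$ time and $O(m)$ space when $k\ge2$ and $\sigma=0$. Their solver, ARCS, matches points of equal norm, and this test starts to admit outliers at $\sigma\asymp1/(mn)$. Their extension to noise, ARCS+, has no recovery guarantee.

Write $N=mn$. Our first result is the following.

**Theorem 1** (*few inliers*). *Fix an integer $r\ge2$ and $\delta\in(0,1)$. There are positive constants $\varepsilon_0,C,m_0$, depending only on $r$ and $\delta$, with the following property. Suppose that $m\ge m_0$, $k\ge r$, and*
$$(N/k)^r\sigma^{3(r-1)}\le\varepsilon_0 .$$
*With probability at least $1-\delta$, an algorithm that is given $\sigma$ but not $k$ returns $\hat R$ with $\|\hat R-R^*\|\le C\sigma$, in time $C(m\log m+(N\sigma/k)^{3/2})$ and space $C(m+N\sigma/k)$. If also $\sigma\le N^{-1/3}/\log^2m$, it returns $\mathcal C^*$ exactly.*

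For $r=2$, the time is $O(m\log m)$ and the space is $O(m)$, while $\sigma$ may have order $(k/N)^{2/3}$. For $r=k$, the extra condition for recovering $\mathcal C^*$ is automatic for large $m$, and the noise level is optimal.

To state the optimality, call the rotation *hidden* along a sequence of instances if, for Haar-distributed $R^*$ and every estimator $\hat R$, the error $\hat R^\top R^*$ converges in law to Haar measure.

**Theorem 2** (*optimality*). *If $k\ge2$ is fixed, $m\to\infty$, and $N^k\sigma^{3(k-1)}\to\infty$, then the rotation is hidden.*

For growing $k$ the transition is sharp. Let $\gamma_t$ be the density of $\mathcal N(0,tI_3)$. Let $\mathbb E_0$ denote expectation over independent $p\sim\gamma_1$ and $q\sim\gamma_{1+\sigma^2}$. Define
$$M_R(p,q)=\frac{\gamma_{\sigma^2}(q-Rp)}{\gamma_{1+\sigma^2}(q)},\qquad \phi(t)=(1+t)\log(1+t)-t,$$
$$J(\sigma)=N\,\mathbb E_0\,\phi\Big(\frac kN M_R\Big),\qquad \Lambda=\log\frac N{k^2}.$$
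The number $J(\sigma)$ does not depend on $R$. We set $J(0)=\infty$.

**Theorem 3** (*many inliers*). *Fix $\kappa,\varepsilon\in(0,1)$, and let $k\to\infty$ with $k\le nm^{-\kappa}$.*

1. *If $J(\sigma)\ge(1+\varepsilon)\Lambda$, an algorithm whose parameters depend only on $m,n,k,\sigma,\varepsilon$ returns, with probability tending to one, a rotation with $\|\hat R-R^*\|\le(k^2/N)^{1/3}m^{o(1)}=o(1)$, in time*
$$\tilde O\big(m+\min\{N/k,\ (N/k^2)^{4/3}\}\big).$$
2. *If $J(\sigma)\le(1-\varepsilon)\Lambda$, the rotation is hidden.*

*If moreover $k\ge m^\kappa$, the two hypotheses can be replaced by $\sigma\le(1-\varepsilon)\sigma_*$ and $\sigma\ge(1+\varepsilon)\sigma_*$ respectively, where*
$$\sigma_*^3=\frac{k^2(\log k)^{3/2}}{3\sqrt{2\pi}\;N\log(N/k^2)}.\tag{1}$$

**Table 1.** The results for $m=n$.

| Inliers | Order of the critical noise | Time at that noise |
|---|---|---|
| $k=2$ | $n^{-4/3}$ | $O(n\log n)$ |
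| fixed $k\ge3$ | $n^{-2k/(3k-3)}$ | $O(n^{2-1/(k-1)})$ |
| $k=n^\alpha$, $0<\alpha\le2/5$ | $(k/n)^{2/3}\log^{1/6}n$ | $\tilde O(n^2/k)$ |
| $k=n^\alpha$, $2/5\le\alpha\le5/8$ | same | $\tilde O((n/k)^{8/3})$ |
| $k=n^\alpha$, $5/8\le\alpha<1$ | same | $\tilde O(n)$ |

**Remark 1** (*assumptions*). Under noise, general position must be made quantitative, and randomness plays that role here. The proof of Theorem 1 applies unchanged if the points follow any fixed law with bounded density and sub-Gaussian tails. Theorems 2 and 3 use the Gaussian law.

**Conventions.** The norm $\|\cdot\|$ is the operator norm, and $\tilde O$ hides powers of $\log m$. Time is counted in the real-number model, with rounding, elementary functions and Gaussian sampling at unit cost. We write $\mathbb P_R$ for the law of the data when $R^*=R$, and $\mathbb P_\varnothing$ for the law with no inliers. The symbols $\mathbb E_p$ and $\mathbb E_q$ integrate one variable of $\mathbb E_0$, so $\mathbb E_pM_R=\mathbb E_qM_R=1$. Positive constants $C,C'$ may change from line to line.

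## 2. Prior Art: Noise Versus Overlap

One line of work allows noise but assumes complete overlap. For $k=m=n$, Wang, Wu, Xu and Yolou [2] show that the threshold for exact matching in three dimensions is $\sigma=o(n^{-2/3})$. Later work treats spectral methods [3], other losses [4], and high dimension [5]. Elimelech and Huleihel [6] study detection with partial overlap, without an unknown rotation.

A second line allows many outliers. Robust estimators such as [8, 9] start from a given list of pairs. The error bounds of PESTO [10] assume that the selected pairs are approximately correct. Largest common point set algorithms [11] give worst-case guarantees for a consensus objective, which leaves open when its optimum is the true alignment. We know of no earlier determination of the critical noise in Problem 1 at vanishing overlap.

Several of our tools are established ones.

- Norm matching is from [1], and subdivision of transformation space is from Breuel [12] and Hartley and Kahl [13].
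- Likelihood scores for matching in clutter appear in Wells [14].
- Merging similar constraints in an octree is due to Aiger et al. [15]. We replace their rounding by Carathéodory recombination [16], because the sharp constant needs much higher accuracy.
- Harmonic evaluation of rotational correlations is due to Crowther [17]; see also [18].
- Cycle expansions of second moments are used in [6, 7].

What is new is the thresholds, and the proof that they can be reached within the stated times.

## 3. Few Inliers: Noise & Scalability

**Basic Idea.** Norm matching leaves about $\ell=N\sigma$ pairs, and each confines the rotation to a thin tube. At scale $\rho$, the tubes have about $\ell/\rho$ incidences with cells of $\mathrm{SO}(3)$. Only about $\ell^2\rho$ of these lie in cells that meet two tubes. The smaller count is at most $\ell^{3/2}$, which is $O(m)$ at the critical noise for two inliers.

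**Cells.** Subdivide dyadically the four facets $\{x_a=1\}$ of $[-1,1]^4$, and read their points as unnormalized quaternions. This gives four octrees of cells in $\mathrm{SO}(3)$. Each level has a *scale* $\rho$, which halves from one level to the next. The $O(\rho^{-3})$ cells of scale $\rho$ cover $\mathrm{SO}(3)$. Each cell $B$ lies within $\rho$ of its centre $R_B$, and every ball of radius $\rho$ contains $O(1)$ centres.

For unit vectors $x,y$ and $t\ge1$, it follows that
$$\#\{B\text{ of scale }\rho:\ |y-R_Bx|\le t\rho\}=O(t^3/\rho),\tag{2}$$
because these centres lie within $t\rho$ of the circle $\{R:Rx=y\}$.

**Algorithm 1.** Let $A=A(r,\delta)$ be a large constant, $\bar\sigma=\max\{\sigma,1/N\}$, and $c=A\bar\sigma$. Sort $\mathcal Q$ by norm. For the prefix sizes $n'=\min\{2^t,n\}$, $t=0,1,\dots,\lceil\log_2n\rceil$, run steps 1–3.

1. List by binary search the *candidates*: pairs $(q_i,p_j)$ with $j\le n'$ whose norms lie in $[1/A,A]$ and differ by at most $c$.
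2. Traverse the octrees depth first. A candidate *hits* $B$ if $|q_i-R_Bp_j|\le c+A\rho$. Each cell keeps those candidates of its parent that hit it, and is expanded only if it keeps at least two. The leaves are at the first scale $\rho\le c$.
3. If a leaf keeps $r$ pairwise disjoint candidates, call them a *seed* and go to step 4.
4. Fit $\hat R$ to the seed by least squares. If $\sigma\le N^{-1/3}/\log^2m$, also output all pairs with $|q_i-\hat Rp_j|\le\bar\sigma\log m$. Stop.

The test in step 3 takes time linear in the list, using at most $r$ augmenting paths. Each child's list is obtained by partitioning its parent's list in place. We now prove Theorem 1.

**Reduction to Boundedly Many Inliers.** Let $b_0\ge2r$ be a large constant, and let $n_*$ be the first prefix size that is at least $\min\{n,b_0n/k\}$. Then $n_*\le2b_0n/k$. The number of inliers in this prefix is hypergeometric, with variance at most its mean. Either it equals $k\le2b_0$, or its mean lies in $[b_0,2b_0]$. Hence it lies in $[r,4b_0]$ with probability at least $1-\delta/5$.

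Choose $A$ so large that, except with probability $\delta/5$, the following hold for these inliers:

- all their endpoints have norms in $[1/A,A]$, and $|\xi_i|\le A\sigma$;
- any two of their points $p,p'\in\mathcal P$ satisfy $|p\times p'|\ge1/A$ and $\big||p|-|p'|\big|\ge1/A$.

Condition on these inliers. Call all other points of $\mathcal Q$ and of the prefix *free*. The free points are independent and have bounded densities. Since $p,p',p\times p'$ is a well-conditioned basis, every rotation $R$ satisfies
$$\|R-R^*\|\le C\big(|(R-R^*)p|+|(R-R^*)p'|\big).\tag{3}$$
By (2), an inlier hits $O(1/\rho)$ cells of scale $\rho$. By (3), two inliers jointly hit $O(1)$ cells.

Take $\varepsilon_0\le1$. Then $\sigma\le m^{-1/3}$, so $c<1/(5A)$ for large $m$. The separation of norms now has two consequences. Every outlier candidate has a free endpoint, and no free point forms candidates with two different non-free points.

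Given one endpoint, a free second endpoint forms a candidate that hits a given cell with probability at most $Cc\rho^2$. Indeed, it must fall in a spherical shell of thickness $2c$ and in a ball of radius $O(\rho)$.

We can therefore integrate out free endpoints one at a time. Any $u\le r$ disjoint outlier pairs are all candidates hitting a given cell with probability at most $(Cc\rho^2)^u$. For $u=2$ this also holds when the pairs share a point. By the two consequences above, either the event is impossible or one pair has a free endpoint that the other does not use.

**Correctness.** In the prefix of size $n_*$, a leaf containing $R^*$ keeps all the inliers. So the search stops at or before this prefix. Any earlier seed is also a seed for this prefix.

Put $\mu=mn_*c^3$. The hypothesis gives $c^{-3}\mu^r\le C(\varepsilon_0+1/N)$, which we may assume is at most $1$. Consider the seeds that contain an outlier, according to whether they contain zero, one, or at least two inliers. Their expected number is at most
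$$C\big(c^{-3}\mu^r+c^{-1}\mu^{r-1}+\mu\big)\le C'\big(\varepsilon_0+1/N+c^{1/2}+c^{3/r}\big).$$
This is below $\delta/5$ for small $\varepsilon_0$ and large $m$. For a seed of inliers, the least-squares cost is at most $rA^2\sigma^2$. Then (3) gives $\|\hat R-R^*\|\le C\sigma$.

**Complexity.** For a prefix $n'\le n_*$, put $\ell=1+mn'c$. Let $d_B$ be the number of candidates that hit $B$. Summing over the cells of scale $\rho$, the estimates above give
$$\mathbb E\sum_Bd_B\le C\ell/\rho,\qquad \mathbb E\sum_B\binom{d_B}2\le C\big(1+\rho^{-1}\ell\rho^2+\rho^{-3}\ell^2\rho^4\big).$$
An expanded cell has $d_B\le2\binom{d_B}2$. The expected work at scale $\rho$ is thus $O(\min\{\ell/\rho,\,1+\ell^2\rho\})$, and its sum over the scales is $O(\ell^{3/2}+\log m)$.

Now sum over the doubling prefixes, and add the sorting and the binary searches. The expected time is $O(m\log m+(N\sigma/k)^{3/2})$ and the expected space is $O(m+N\sigma/k)$. Markov's inequality gives both bounds, except with probability $\delta/5$.

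**All Correspondences.** Drop the conditioning, and suppose that $\sigma\le N^{-1/3}/\log^2m$. Put $c'=\bar\sigma\log m$. With probability $1-o(1)$, all $|p_j|\le3\sqrt{\log m}$ and all $|\xi_i|\le3\sigma\sqrt{\log m}$. Every inlier then passes step 4.

An outlier with $|q_i-\hat Rp_j|\le4c'$ would satisfy $|q_i-R^*p_j|\le5c'$. The expected number of the latter pairs is $O(Nc'^3)=o(1)$. So step 4 returns $\mathcal C^*$. To implement it, sort $\mathcal Q$ and $\hat R\mathcal P$ into cubes of side $c'$ and compare equal or adjacent cubes. Only inliers are compared, so this takes $O(m\log m)$ time. Theorem 1 is proved. ∎

## 4. Many Inliers: Reaching the Sharp Threshold

When $k$ is large, many outliers agree with every rotation at the critical noise. We therefore maximize a weighted score. The method has three steps.

### 4.1. Step 1: Calibrating the Score

We use the elementary bounds
$$\tfrac12t\log(1+t)\le\phi(t)\le\min\{t\log(1+t),\,t^2/2\}.\tag{4}$$
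Put
$$a=k/N,\qquad \beta=k^2/N,\qquad \lambda=N\sigma^3 .$$
In Theorem 3, $\beta\le m^{-2\kappa}$ and $2\kappa\log m\le\Lambda\le2\log m$. Since $\mathbb E_0M_R^2=(1+\sigma^{-2})^3$, we have $J\le\frac\beta2(1+\sigma^{-2})^3$.

For $\sigma\le1$, the set $\{|q|\le1,\ |q-Rp|\le\sigma\}$ has $\mathbb E_0$-measure of order $\sigma^3$. On it, $aM_R$ has order $k/\lambda$. So (4) gives
$$k\log(1+k/\lambda)\le CJ.\tag{5}$$
Thus the continuous function $J$ tends to infinity as $\sigma\to0$, and is $o(1)$ for $\sigma\ge1$.

Adding independent Gaussian noise to $\mathcal Q$ turns an instance into one with any larger $\sigma$. For part 1 of Theorem 3, the algorithm first raises $\sigma$ to a level at which $J=(1+\varepsilon)\Lambda$. This level is one of its parameters. For part 2, it suffices to treat a smaller $\sigma$ at which $J=(1-\varepsilon)\Lambda$. We may therefore assume that
$$k\to\infty,\qquad k\le nm^{-\kappa},\qquad J\asymp\log m.\tag{$*$}$$

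For a radius $A$, define
$$K_R=M_R\mathbf 1\{|q|\le A\},\qquad \tau(R,R')=\mathbb E_0[K_RK_{R'}],\qquad\tau_0=\tau(R,R).$$

**Lemma 1.** *For $0<\sigma\le1$, we have $\tau(R,R')\le CA\sigma^{-3}\min\{A^2,\ \sigma^2/\|R-R'\|^2\}$. If $A\ge1$ and $\sigma A\to0$, then $\tau_0\sim(4\pi\sigma^2)^{-3/2}\cdot\frac43\pi A^3$.*

Under $(*)$ we take $A^2=2(1+\sigma^2)\log(k\log k)$ and $D=\{q:1/\log m\le|q|\le A\}$. The score is
$$S(R)=\sum_{i,j}h_R(p_j,q_i),\qquad h_R=\log(1+w_R),\qquad w_R=aM_R\mathbf 1\{q\in D\}.$$

**Proposition 1.** *Under $(*)$ the following hold.*

1. *$k\,\mathbb P(|q|>A)\to0$, and $N\mathbb E_0\phi(w_R)=J-o(\log m)$.*
2. *$(C\log m)^{-1/2}\le k^2/\lambda\le Cm^{C/k}\log m$. Hence $3\log(1/\sigma)=\Lambda+o(\log m)$.*
3. *$b:=1+\sup w_R\le m^{o(1)}$, and $W:=N\mathbb E_0w_R^2\le\beta\tau_0\le m^{o(1)}$.*
4. *For fixed $\eta>0$ and large $m$, $\|R-R'\|\ge\sigma m^\eta$ implies $\beta\tau(R,R')\le m^{-\eta}$.*
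5. *If $k\ge m^\kappa$, then $J\sim k^2(\log k)^{3/2}/(3\sqrt{2\pi}\,\lambda)$.*

Both statements are proved in Appendix A.

### 4.2. Step 2: Separating the True Rotation

Define
$$s=N\mathbb E_0[w_Rh_R],\qquad v=N\mathbb E_0[w_R-h_R].$$
Then $s-v=N\mathbb E_0\phi(w_R)=J-o(\log m)$. By (4), $0\le v\le s\le2J$.

**Proposition 2.** *Assume $(*)$. There is a statistic $T(R)$, with $T(R)-S(R)$ independent of $R$, and an event $G$, determined by $\mathcal P$ and of probability $1-o(1)$, such that the following hold.*

1. *$\mathbb P_\varnothing(T(R)\ge t,\ G)\le e^{v+1-t}$ for all $R$ and $t$.*
2. *Under $\mathbb P_{R^*}$, any deterministic $R_0$ with $\|R_0-R^*\|\le\sigma/\log^2m$ satisfies $T(R_0)\ge s-o_P(\log m)$.*
3. *Under $\mathbb P_{R^*}$, for fixed $\eta>0$ and any deterministic set $\mathcal R$ of at most $m^{O(1)}$ rotations,*
$$\max_{R\in\mathcal R,\ \|R-R^*\|\ge\sigma m^\eta}T(R)\le v+\log|\mathcal R|+o_P(\log m).$$

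The $mn$ summands of $S$ are dependent. The proof, in Appendix B, conditions on $\mathcal P$. By rotation invariance, one random variable then controls the exponential moments at all rotations at once.

### 4.3. Step 3: Evaluating the Score

A *net* is a deterministic set of $\tilde O(\sigma^{-3})$ rotations with covering radius at most $\sigma/\log^2m$.

**Proposition 3.** *Under $(*)$, with probability $1-o(1)$, one can maximize $S$ to additive error $1$ over a suitable net in either of the times*
$$\tilde O\big(m+N\sigma+\min\{N,\sqrt N\sigma^{-3/2}\}\big)\qquad\text{and}\qquad\tilde O(m+\sigma^{-4}).$$

The proof is in Appendix C.

*Proof of Theorem 3, part 1.* Return the rotation found by Proposition 3. The net has at most $e^{\Lambda+o(\log m)}$ points. By Proposition 2, its point nearest to $R^*$ outscores all its points at distance at least $\sigma m^\eta$ by
$$s-v-\Lambda-o_P(\log m)=\varepsilon\Lambda-o_P(\log m).$$
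Since $\eta$ is arbitrary, Proposition 1(2) gives the error bound.

Use the first method of Proposition 3 if $N\sigma\le\sigma^{-4}$, and the second otherwise. The number $\sqrt N\sigma^{-3/2}$ is the geometric mean of $N\sigma$ and $\sigma^{-4}$. So the time is
$$\tilde O\big(m+\min\{N,\ \sqrt N\sigma^{-3/2},\ \sigma^{-4}\}\big).$$
If $k\le\log m$, the entry $N$ gives the claimed bound. Otherwise $\sigma^{-3}=\tilde O(N/k^2)$ by Proposition 1(2), and the other two entries give it. ∎

## 5. Beyond the Threshold: The Rotation Is Hidden

The likelihood ratio $L_R=d\mathbb P_R/d\mathbb P_\varnothing$ is the average of $\prod_{(i,j)\in\mathcal C}M_R(p_j,q_i)$ over all matchings $\mathcal C$ of size $k$. Let $L_R'$ be the same average with $K_R$ in place of $M_R$. Then $L'_R\le L_R$ and $\mathbb E_\varnothing L'_R=\mathbb P(|q|\le A)^k$. Integrals over rotations are with respect to Haar probability measure.

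**Lemma 2.** *Suppose that for every $\delta>0$ there are statistics $0\le\tilde L_R\le L_R$ such that $\mathbb E_\varnothing\tilde L_R\ge1-\delta$ for all $R$ and large $m$, and*
$$\iint\big(\mathbb E_\varnothing[\tilde L_R\tilde L_{R'}]-1\big)_+\,dR\,dR'\to0 .$$
*Then the rotation is hidden.*

*Proof.* Fix a set $\Omega\subset\mathrm{SO}(3)$ of positive measure. Let $L_\Omega$ and $\tilde L_\Omega$ be the averages over $R\in\Omega$. Then $\mathbb E_\varnothing\tilde L_\Omega^2\le1+o(1)$, so
$$\mathbb E_\varnothing|L_\Omega-1|\le\delta+\sqrt{2\delta+o(1)}.$$
Thus the law of the data given $R^*\in\Omega$ is within $o(1)$ of $\mathbb P_\varnothing$ in total variation.

Let $f$ be continuous. Partition $\mathrm{SO}(3)$ into finitely many such sets of small diameter, with representatives $R_\Omega$. Up to an arbitrarily small error, $\mathbb Ef(\hat R^\top R^*)$ equals $\mathbb E_\varnothing\sum_\Omega|\Omega|f(\hat R^\top R_\Omega)+o(1)$. The sum is uniformly close to $\int f$. ∎

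**Proposition 4.** *If $\beta\le1/2$, then for any $k$ and any radius $A$,*
$$\mathbb E_\varnothing[L'_RL'_{R'}]\le e^{\beta^2\tau_0}\sum_{u=0}^k\frac{(\beta\tau(R,R'))^u}{u!}.$$

**Proposition 5.** *Under $(*)$ and $\mathbb P_R$, we have $\log L_R=J+o_P(\log m)$.*

These are proved in Appendices D and E.

*Proof of Theorem 2.* Since noise can be added, we may assume $\sigma\le1$. Choose a constant $A$ with $\mathbb P(|q|\le A)^k\ge1-\delta$, and take $\tilde L_R=L'_R$.

The hypothesis implies $N^u\sigma^{3u-3}\to\infty$ for $2\le u\le k$, and also $N\sigma\to\infty$. By Lemma 1, $\beta^2\tau_0\le C/(N^2\sigma^3)\to0$. A ball of radius $t$ has Haar measure $O(t^3)$, so Lemma 1 also gives
$$\iint\beta\tau\le\frac C{N\sigma}\to0,\qquad \iint(\beta\tau)^u\le\frac{C\sigma^3}{(N\sigma^3)^u}\to0\quad(2\le u\le k).$$
Proposition 4 and Lemma 2 finish the proof. ∎

*Proof of Theorem 3, part 2.* We may assume $J=(1-\varepsilon)\Lambda$. Take
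$$\tilde L_R=L'_R\,\mathbf 1\{L_R\le e^{(1-\varepsilon/2)\Lambda}\}.$$
Its mean does not depend on $R$, and tends to $1$ by Propositions 1(1) and 5. Put $\eta=\kappa\varepsilon/6$.

If $\|R-R'\|\ge\sigma m^\eta$, Propositions 1 and 4 give $\mathbb E_\varnothing[\tilde L_R\tilde L_{R'}]\le\exp(\beta m^{o(1)}+m^{-\eta})=1+o(1)$.

For the remaining pairs, use $\mathbb E_\varnothing[\tilde L_R\tilde L_{R'}]\le e^{(1-\varepsilon/2)\Lambda}$. These pairs have measure at most $C\sigma^3m^{3\eta}\le e^{-(1-\varepsilon/4-o(1))\Lambda}$, so their contribution vanishes. Lemma 2 applies.

Finally, let $k\ge m^\kappa$. By Proposition 1(5), the noise levels at which $J=(1\pm\varepsilon)\Lambda$ are $(1+o(1))(1\pm\varepsilon)^{-1/3}\sigma_*$. Since $\varepsilon$ is arbitrary and noise can be added, this gives the threshold (1). ∎

## 6. Discussion and Future Work

The noise levels above are optimal, but we do not claim that the superlinear running times are. The slowest case is polylogarithmic $k$, where our bound is $\tilde O(mn)$. It is open whether a truly subquadratic algorithm reaches the threshold there.

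Theorem 3 concerns only the rotation, and it does not cover a constant overlap fraction. Its logarithmic factors are large, and we report no experiments. Unknown translations and points sampled from surfaces are natural next cases.

## A. Proofs of Lemma 1 and Proposition 1

**Lemma 1.** Put $\Delta=(R-R')^\top q$ and $\bar q=(R+R')^\top q/2$. Integrating out $p$ gives
$$\tau(R,R')=\int_{|q|\le A}\gamma_{2\sigma^2}(\Delta)\,\frac{\gamma_{1+\sigma^2/2}(\bar q)}{\gamma_{1+\sigma^2}(q)}\,dq .$$
Since $|\bar q|^2=|q|^2-|\Delta|^2/4$, the fraction is at most $Ce^{|\Delta|^2/8}$. So the integrand is at most $C\sigma^{-3}e^{-|\Delta|^2/(8\sigma^2)}$.

The length $|\Delta|$ equals $\|R-R'\|$ times the distance from $q$ to the axis of $R'R^\top$. Integrating in cylindrical coordinates gives the bound. If $R=R'$ and $\sigma A\to0$, the fraction is uniformly $1+o(1)$, which gives the asymptotic formula. ∎

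**Proposition 1.** The bound $J\le\frac\beta2(1+\sigma^{-2})^3$ shows that $\sigma\le Cm^{-\kappa/3}$. We use the pointwise estimate
$$aM_R\le C(k/\lambda)\exp\big(|q|^2/(2+2\sigma^2)\big).\tag{6}$$

(1) Gaussian tails give $k\mathbb P(|q|>A)\le C/\sqrt{\log k}$ and $k\mathbb E[|q|^2;|q|>A]\le C\sqrt{\log k}$. By (4), the part of $J$ that comes from $q\notin D$ is at most $k\mathbb E_0[M_R\log(1+aM_R);q\notin D]$. By (6) and (5), this is at most
$$Ck\log(1+k/\lambda)\,\mathbb P(q\notin D)+k\mathbb E[|q|^2;|q|>A]=o(\log m).$$

(2) By (5), $k/\lambda\le m^{C/k}-1\le Ck^{-1}m^{C/k}\log m$. In the other direction, part (1), (4) and Lemma 1 give $J\le\beta\tau_0\le CA^3k^2/\lambda$ for large $m$. Now use $A^2=O(\log m)$.

(3) and (4). By (6), $\sup w_R\le C(k^2/\lambda)\log k$. All the claims follow from Lemma 1 and from $\beta\sigma^{-3}=k^2/\lambda=m^{o(1)}$.

(5) By part (1), (4) and Lemma 1,
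$$J\le(1+o(1))\,\frac\beta2\,(4\pi\sigma^2)^{-3/2}\,\frac{4\pi}3(2\log k)^{3/2},$$
which is the stated expression. For the lower bound, fix $\eta\in(0,1)$ and restrict to $|q|^2\le2(1-\eta)\log k$. There (6) gives $aM_R\le m^{o(1)}k^{-\eta}\to0$, so $\phi(aM_R)\sim(aM_R)^2/2$ uniformly. Apply Lemma 1 with this radius, and let $\eta\to0$. ∎

## B. Proof of Proposition 2

Write $w=w_I$ and $h=h_I$, so that $h_R(p,q)=h(p,R^\top q)$. The functions $\mathbb E_pw$, $\mathbb E_qw$, $\mathbb E_ph$ and $\mathbb E_qh$ are radial and take values in $[0,a]$. Put $\bar w=\mathbb E_pw$ and $\chi(x)=e^x-1-x$. Define
$$H(q)=\sum_j\big[h(p_j,q)-\log(1+\bar w(q))\big],\qquad V=m\,\mathbb E_q\chi(H),$$
$$T(R)=\sum_i\big[H(R^\top q_i)-\mathbb E_qH\big],\qquad G=\{V\le v+1\}.$$
Since $\bar w$ is radial, $T-S$ does not depend on $R$. We will use the following consequence of $x\le e^{x-1}$:
$$\mathbb Ee^{U-\mathbb EU}\le\exp\mathbb E\chi(U).\tag{7}$$
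Under $\mathbb P_\varnothing$ it gives $\mathbb E[e^{T(R)}\mid\mathcal P]\le e^V$, which proves part 1.

**The Event $G$.** For each $q$, we have $\mathbb E_{\mathcal P}e^{H(q)}=1$. Hence
$$\mathbb EV=-m\mathbb EH=N\mathbb E_0[\log(1+\bar w)-h]\le v .$$
Let $H_j=H-h(p_j,\cdot)$ and $V_j=m\mathbb E_q\chi(H_j)$. These do not depend on $p_j$, so the Efron–Stein inequality [19] gives $\operatorname{Var}V\le\sum_j\mathbb E(V-V_j)^2$. With $w$ and $h$ evaluated at $(p_j,q)$,
$$V-V_j=m\mathbb E_q[(e^{H_j}-1)w]+m\mathbb E_q[w-h].$$
Since $n\mathbb E_pw^2\le nab=kb/m\to0$, independence gives
$$\mathbb E_{\mathcal P}(e^{H_j(q)}-1)^2\le(1+\mathbb E_pw^2)^n-1+\bar w^2\le3n\,\mathbb E_pw^2 .$$

By Cauchy–Schwarz, the square of the first term of $V-V_j$ is at most $m^2a\,\mathbb E_q[(e^{H_j}-1)^2w]$. Its mean is at most $3m^2a^2n\mathbb E_0w^2=3\beta W/n$.

Since $0\le w-h\le w^2$, the square of the second term is at most $m^2ab\,\mathbb E_qw^2$. Its mean is $kbW/n^2$. Therefore
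$$\operatorname{Var}V\le6\beta W+2(k/n)bW\to0,$$
and $\mathbb P(G)\to1$.

**Decomposition.** Work under $\mathbb P_{R^*}$, and condition on $\mathcal C^*$. Let $\bar h=h-\mathbb E_ph-\mathbb E_qh+\mathbb E_0h$ and $f(q)=\mathbb E_{\mathcal P}H(q)$. Then $-1\le f\le0$, $\mathbb E|f|\le v/m$, and
$$H(q)-\mathbb E_qH=\sum_j\bar h(p_j,q)+f(q)-\mathbb Ef.$$
Consequently $T=X+Y+Z+E$, where
$$X(R)=\sum_{i\text{ unmatched}}\big[H(R^\top q_i)-\mathbb E_qH\big],$$
$$Y(R)=\sum_{(i,j)\in\mathcal C^*}\ \sum_{j'\ne j}\bar h(p_{j'},R^\top q_i),\qquad Z(R)=\sum_{(i,j)\in\mathcal C^*}h_R(p_j,q_i).$$
The remainder $E$ does not depend on $R$, and $\mathbb E|E|\le2kv/m+3ka\to0$.

**The Term $X$.** By (7), $\mathbb P(X(R)\ge t,\,G)\le e^{v+1-t}$. A union bound gives $\max_{\mathcal R}X\le v+\log|\mathcal R|+O_P(1)$. Also
$$\mathbb EX(R_0)^2\le m\mathbb EH^2\le N\mathbb E_0h^2+m\mathbb Ef^2\le s+v=O(\log m),$$
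so $X(R_0)=o_P(\log m)$.

**The Term $Y$.** Add $R_0$ to $\mathcal R$. Colour each index in $[n]$ red or blue by a fair coin. Let $Y'$ be the part of $Y$ with $j$ red and $j'$ blue. Then $Y$ is four times the average of $Y'$ over colourings.

Fix the colouring, and put $H'(q)=\sum_{j'\text{ blue}}[h(p_{j'},q)-\mathbb E_ph]$. Then $Y'(R)$ is the sum of $H'(R^\top q_i)-\mathbb E_qH'$ over the $q_i$ with red partners. These $q_i$ are independent, have law $\gamma_{1+\sigma^2}$, and are independent of the blue points. For real $\theta$ and every $R$, (7) gives
$$\mathbb E[e^{\theta Y'(R)}\mid\text{blue points}]\le e^{V_\theta},\qquad V_\theta=k\mathbb E_q\chi(\theta H').$$

Fix $\theta$. Since $\chi(\theta h)\le\theta^2b^{|\theta|}w^2$, we have $n\mathbb E_p\chi(\theta h)\to0$ uniformly in $q$. Applying (7) to the blue points gives
$$\mathbb EV_\theta\le k\mathbb E_q\big[e^{n\mathbb E_p\chi(\theta h)}-1\big]\le2\theta^2b^{|\theta|}(k/m)W\to0 .$$
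For $\theta>0$, Jensen's inequality now yields
$$\theta\,\mathbb E\max_{\mathcal R}|Y'|\le\log(2|\mathcal R|)+\mathbb EV_\theta+\mathbb EV_{-\theta}.$$
Average over colourings. Since $\theta$ is an arbitrarily large constant, $\mathbb E\max_{\mathcal R}|Y|=o(\log m)$.

**The Term $Z$, Far from $R^*$.** Let $\|R-R^*\|\ge\sigma m^\eta$. By Proposition 1(4), $\mathbb EZ(R)\le\beta\tau(R,R^*)\le m^{-\eta}$. The summands are independent, and $e^{\theta h}-1\le\theta b^\theta h$ for $\theta>0$. So for fixed $\theta$ and large $m$,
$$\mathbb Ee^{\theta Z(R)}\le\exp(\theta b^\theta m^{-\eta})\le2 .$$
As before, the maximum of $Z$ over these $R\in\mathcal R$ is $o_P(\log m)$. This proves part 3.

**The Term $Z$, Near $R^*$.** The variable $Z(R^*)$ has mean $s$ and variance at most $s\log b=o(\log^2m)$. With probability $1-o(1)$, every inlier has $|p_j|\le3\sqrt{\log m}$ and $|\xi_i|\le3\sigma\sqrt{\log m}$. Replacing $R^*$ by $R_0$ then changes $\log M_R(p_j,q_i)$ by $O(1/\log m)$.

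By concavity, $\log(1+tw)\ge t\log(1+w)$ for $0\le t\le1$. Hence $Z(R_0)\ge(1-o(1))Z(R^*)=s-o_P(\log m)$. This proves part 2. ∎

## C. Proof of Proposition 3

Put $\nu=\log m$ and $d=\lceil\nu^2\rceil$. Call a quantity *negligible* if it is smaller than every fixed negative power of $m$ for large $m$. Recall that $\sigma$ is polynomially small and that $A=O(\sqrt\nu)$.

Discard the points $q_i\notin D$. For the remaining points, $h_R=\psi(z_R)$, where
$$\psi(z)=\log(1+e^z),\qquad z_R=z_0+\frac{q\cdot q}{2+2\sigma^2}-\frac{(q-Rp)\cdot(q-Rp)}{2\sigma^2},$$
and $z_0$ is a constant with $|z_0|=O(\nu)$. In particular, $h_R$ is negligible when $|q-Rp|>\sigma\nu$.

### C.1. Recombination in the Octree

List the pairs whose norms differ by at most $\sigma\nu$. Their expected number is at most $k+CN\sigma\nu$, and $k\le N\sigma$ by Proposition 1(2). So with probability $1-o(1)$ there are $\ell=\tilde O(N\sigma)$ of them, found in time $\tilde O(m+\ell)$. Give each pair weight $1$.

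All listed norms lie in $[1/(2\nu),\nu]$. With $x=p/|p|$ and $y=q/|q|$, we have $|q-Rp|=\sigma|e_R|$, where
$$e_R=\sigma^{-1}\big(|q|-|p|,\ \sqrt{|p||q|}\,(y-Rx)\big)\in\mathbb R^4.$$

Traverse the octrees down to the first scale $\rho\le\sigma/\nu^2$. The leaf centres form the net. A cell $B$ receives its parent's weighted list and does three things.

1. It deletes the pairs with $|q-R_Bp|>(\sigma+\rho)\nu$. Their contribution is negligible throughout $B$.
2. It groups the other pairs into *clusters* by rounding. With $\zeta=\nu^{-4}$, round $|p|$, $|q|$ and $(|q|-|p|)/\sigma$ to precision $\zeta$. Round the coordinates of $x$ to precision $\zeta\sigma/\rho$, and those of $u=y-R_Bx$ to precision $\zeta\sigma$. The rounding only assigns clusters; the pairs do not move.
3. In each cluster, it finds new nonnegative weights, supported on at most $d_*=\binom{2d+6}6$ pairs. They preserve the weighted sum of every polynomial in $(p,q)$ of degree at most $2d$.

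Step 3 is Carathéodory's procedure. The monomial vectors of any $d_*+1$ pairs satisfy a linear relation, and we shift the weights along it until one vanishes. This costs $O(d_*^3)=\tilde O(1)$ per deleted pair, and it preserves the total weight.

A cell with an empty list is not expanded, and the leaves below it have estimated score $0$. At any other leaf, we evaluate the weighted sum of $h_{R_B}$ over its list.

**Accuracy.** Fix $R\in B$ and a cluster. Since $y-Rx=u-(R-R_B)x$, this vector varies by $O(\zeta\sigma)$ within the cluster.

If every pair of the cluster has $|e_R|>\nu$, the cluster contributes negligibly both before and after step 3.

Otherwise some pair has $|e_R|\le\nu$. The factor $\sqrt{|p||q|}$ has relative variation $O(\zeta\nu)$, so $e_R$ varies by $O(\zeta\nu^2)$. Hence $z_R$ stays within $O(\zeta\nu^3)\le1$ of a real number $z_*=O(\nu^2)$. The function $\psi$ is analytic and $O(\nu^2)$ on the disc $|z-z_*|\le2$. Its Taylor polynomial of degree $d$ therefore has negligible error on the cluster. As $z_R$ is quadratic in $(p,q)$, step 3 preserves the weighted sum of that polynomial.

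There are $O(\nu)$ levels, and every list has total weight at most $N$. So the final error is negligible.

**Cost.** At scale $\rho$, the three rounded scalars take $\tilde O(1)$ values, and the rounded $x$ takes $\tilde O((\rho/\sigma)^2)$ values. Fix a unit vector $x_0$ with a given rounded value.

For a pair with that value, $|u|=\tilde O(\rho)$ and $|u+R_Bx|=1$. Therefore
$$\big||u+R_Bx_0|^2-1\big|\le2|u||x-x_0|=\tilde O(\sigma).$$
So $u$ lies in a shell of thickness $\tilde O(\sigma)$ and in a ball of radius $\tilde O(\rho)$. It has $\tilde O((\rho/\sigma)^2)$ rounded values.

Each reduced list thus has $\tilde O((\rho/\sigma)^4)$ pairs. By (2), each pair also belongs to only $\tilde O(1/\rho)$ lists. The total length of the lists at scale $\rho$ is
$$\tilde O\big(\min\{\ell/\rho,\ \rho/\sigma^4\}\big)\le\tilde O\big(\min\{\ell/\sigma,\ \sqrt\ell/\sigma^2\}\big).$$
The work at a cell is near-linear in its parent's list. Summing over the levels gives the first time bound.

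### C.2. Spherical Harmonics

We use two published facts.

- If a function is analytic and bounded by $B_0$ in the Bernstein ellipse of parameter $\varrho>1$, its Chebyshev interpolant of degree $t$ has error at most $4B_0\varrho^{-t}/(\varrho-1)$ on $[-1,1]$. The Lebesgue constant is $O(\log t)$ [20].
- A function on $\mathrm{SO}(3)$ of bandwidth $F$ can be evaluated from its Fourier coefficients in $O(F^4)$ operations, on the equiangular grid with $2F$ values of each Euler angle [18].

Discard the points with $|p_j|>A+1$, whose contribution is negligible. Let $g_R=\psi(z_R)$, with no cutoff on $q$.

**Analyticity.** Take real $p,q$ of norm at most $A+2$, and displace them by complex vectors of norm at most $\sigma/\nu^2$. If $|q-Rp|\le\sigma\nu$, then $z_R$ changes by at most $1$. Otherwise its real part stays below $-1$. In both cases $\operatorname{Re}(1+e^{z_R})\ge1/2$. So $g_R$ is analytic and $O(\nu^2)$ in this complex neighbourhood, uniformly in $R$.

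**Moving to a Grid.** Divide the ranges of radius, polar angle and azimuth into intervals of length about $\sigma/\nu^3$. Put $d+1$ Chebyshev nodes in each interval. Replace each point by the nodes of its box, weighted by the values of the tensor Lagrange basis at that point.

Apply the first fact with $\varrho=2$, in each of the six coordinates in turn. It shows that every $g_R(p_j,q_i)$ changes negligibly. In time $\tilde O(m+\sigma^{-3})$ we obtain two signed measures of total variation $\tilde O(m)$, on a product grid with $\tilde O(1/\sigma)$ values per coordinate.

**Expanding the Kernel.** Only the $\tilde O(1/\sigma)$ pairs of grid radii with $|t-t'|\le\sigma\nu$ matter. For such a pair, $g_R$ is an even periodic function of the angle $\theta$ between $q$ and $Rp$. It is analytic and $O(\nu^2)$ for $|\operatorname{Im}\theta|\le\sigma/\nu^3$.

Apply the first fact in the variable $\cos\theta$, with $\varrho=e^{\sigma/\nu^3}$ and degree $F=\lceil\nu^5/\sigma\rceil$. The error is negligible. In $O(F^3)$ time per pair of radii, write the interpolant as $\sum_{l\le F}g_l(t,t')P_l(\cos\theta)$, where the $P_l$ are Legendre polynomials.

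**Summing.** Let $Y_l$ be the vector of orthonormal spherical harmonics of degree $l$, and write $Y_l(Rx)=D^l(R)Y_l(x)$. Let $U_l(t)$ and $U'_l(t')$ be the weighted sums of $Y_l$ over the shells of the two measures. By the addition theorem, up to a negligible error,
$$S(R)=\sum_{l\le F}\operatorname{tr}\big(D^l(R)C_l\big),\qquad C_l=\frac{4\pi}{2l+1}\sum_{(t,t')}g_l(t,t')\,U_l(t)\,U'_l(t')^* .$$
All the sums for one shell cost $\tilde O(\sigma^{-3})$, if we sum first over azimuth and then over polar angle. All the matrices $C_l$ therefore cost $\tilde O(\sigma^{-4})$. The second fact evaluates the series in $O(F^4)$ time, on a grid of covering radius $O(1/F)$. This grid is a net. ∎

## D. Proof of Proposition 4

Expand $L'_RL'_{R'}$ as an average over independent uniform matchings $\mathcal C,\mathcal C'$. Their union splits into alternating paths and cycles, and the expectation factorizes over these components.

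- A path contributes at most $1$. Integrate out its endpoints in turn, using $\mathbb E_pK_R\le1$ and $\mathbb E_qK_R\le1$.
- A common edge is a cycle with one edge from each matching. It contributes $x_1:=\tau(R,R')$.
- A cycle with $t\ge2$ edges from each matching contributes $\operatorname{tr}\big((K_RK_{R'}^*)^t\big)$, where the kernels act as integral operators. By Schur's test they have norm at most $1$, and their squared Hilbert–Schmidt norms equal $\tau_0$. So the contribution is at most $x_t:=\tau_0$.

Bound the product over all cycles by the sum, over all subcollections of cycles, of the corresponding products.

Fix $\mathcal C$. Consider a possible subcollection with $c_t$ cycles of each length $t$, and put $u=\sum tc_t\le k$. It is specified by $u$ edges of $\mathcal C$ and a permutation of them with this cycle type. There are $(k)_u/\prod_tt^{c_t}c_t!$ choices, where $(k)_u$ is a falling factorial. Each choice requires $\mathcal C'$ to contain $u$ given edges, which has probability $(k)_u/((m)_u(n)_u)$.

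Since $(k)_u^2/((m)_u(n)_u)\le\beta^u$, we obtain
$$\mathbb E_\varnothing[L'_RL'_{R'}]\le\sum_{\sum tc_t\le k}\ \prod_t\frac{(\beta^tx_t/t)^{c_t}}{c_t!}\le\exp\Big(\tau_0\sum_{t\ge2}\frac{\beta^t}t\Big)\sum_{c_1=0}^k\frac{(\beta x_1)^{c_1}}{c_1!}.$$
Finally, $\sum_{t\ge2}\beta^t/t\le\beta^2$ for $\beta\le1/2$. ∎

## E. Proof of Proposition 5

We bound $\log L_R$ from below in probability and from above in mean.

**Lower Bound.** Fix $\eta>0$, and put $t_0=s-\eta\log m$. By Proposition 2(1),
$$\mathbb P_R\big(\log L_R\le s-v-2\eta\log m,\ T(R)\ge t_0,\ G\big)\le e^{s-v-2\eta\log m}\,e^{v+1-t_0}=em^{-\eta}.$$
By Proposition 2(2), the event $\{T(R)\ge t_0\}\cap G$ has probability $1-o(1)$. Hence $\log L_R\ge J-o_P(\log m)$.

**Upper Bound on the Mean.** Generate the data by first drawing $\mathcal Q$ and $\mathcal C^*$ independently. Then draw each $p_j$ conditionally on its partner, if it has one. The law of $\mathcal Q$ is the same under $\mathbb P_R$ and $\mathbb P_\varnothing$.

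By the chain rule, $\mathbb E_R\log L_R$ is the sum over $j$ of the expected relative entropy of $p_j$, given $\mathcal Q,p_1,\dots,p_{j-1}$, with respect to $\gamma_1$. By convexity, each term can only increase if we also reveal the part of $\mathcal C^*$ that involves $1,\dots,j-1$.

Let $\alpha=k/n$ and $t=n-j+1$. Let $\alpha_j$ be the fraction of matched indices among $j,\dots,n$. Then $\mathbb E\alpha_j=\alpha$ and $\operatorname{Var}\alpha_j\le\alpha/t$. Let $m'\ge m-k$ be the number of indices of $\mathcal Q$ not yet used. The conditional density of $p_j$ with respect to $\gamma_1$ is
$$g=1-\alpha_j+\sum_{i\text{ unused}}X_i,\qquad X_i=\frac{\alpha_j}{m'}M_R(p,q_i).$$
Fix the revealed part of the matching. Put $F_j=\mathbb E[g\log g]$, with $p$ and the $q_i$ independent. We have shown that $\mathbb E_R\log L_R\le\sum_j\mathbb EF_j$.

Convexity gives a first bound:
$$F_j\le\alpha_j\,\mathbb E_0[M_R\log M_R]=\tfrac32\alpha_j\log(1+\sigma^{-2})\le C\alpha_j\log m.\tag{8}$$

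For a second bound, fix $p$. The $X_i$ are then independent, and $\mathbb Eg=1$. Subadditivity of entropy and its variational formula [19] give
$$\mathbb E[g\log g]\le\sum_i\mathbb E[g\log(g/g_i)-g+g_i]$$
for any positive $g_i$ that does not depend on $X_i$. When $\alpha_j<1$, take $g_i=g-X_i\ge1-\alpha_j$. The $i$th summand becomes $\mathbb E[g_i\phi(X_i/g_i)]$.

The function $\phi$ is convex with $\phi(0)=0$, and $\phi(x)/x^2$ is decreasing. Hence $g_i\phi(X_i/g_i)\le\phi(X_i)/(1-\alpha_j)$, and $\phi(xy)\le\max\{1,x\}^2\phi(y)$. Since $a=\alpha/m$, we get
$$F_j\le\frac{\max\{1,\alpha_j/\alpha\}^2}{1-\alpha_j}\cdot\frac m{m-k}\cdot\frac Jn.\tag{9}$$

Fix $\eta\in(0,1)$, and split $\sum_j\mathbb EF_j$ into three parts.

- For $t\le n/k^2$, (8) gives a total of at most $C(\log m)/k=o(\log m)$.
- On the events $\{\alpha_j>\eta\}$, we have $\alpha_j\le4(\alpha_j-\alpha)^2/\eta$ for large $m$. So (8) gives a total of at most $C\alpha(\log m)^2/\eta=o(1)$.
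- In all other cases use (9), together with
$$\sum_{n/k^2<t\le n}\mathbb E\max\{1,\alpha_j/\alpha\}^2\le\sum_{n/k^2<t\le n}\big(1+(\alpha t)^{-1/2}\big)^2\le n\Big(1+\frac4{\sqrt k}+\frac{1+2\log k}k\Big).$$

Letting $\eta\to0$ gives $\mathbb E_R\log L_R\le(1+o(1))J$.

**Conclusion.** The negative part of $\log L_R$ has mean at most $1/e$ under $\mathbb P_R$. So $U=(\log L_R)_+/J$ satisfies $\mathbb EU\le1+o(1)$. The lower bound gives $\mathbb E(1-U)_+\to0$. Hence $\mathbb E(U-1)_+\to0$ as well, and $U\to1$ in probability. ∎
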